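\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A law of the iterated logarithm over all bandwidths for kernel-type
estimators of Shannon's entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest deviation of the kernel plug-in entropy estimator from its
expectation, over all bandwidths $h\in(0,\infty)$. For every distribution on
$\R^d$ it is almost surely at most
$(\frac12+o(1))\log n\,\sqrt{2\log\log n/n}$, and $\frac12$ is the best
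constant. We characterize the distributions for which it is
$O(\sqrt{\log\log n/n})$, and find its exact order for all the others. For the
thresholded estimator we improve the rate of Bouzebda and Elhattab, uniformly in
the threshold, and give necessary and sufficient conditions for
uniform-in-bandwidth consistency.

\noindent\textit{AMS Subject Classification:} 62G05; 62G20; 60F15; 94A17.

\noindent\textit{Keywords:} Entropy; Kernel estimation; Uniform in bandwidth;
Law of the iterated logarithm.
\end{abstract}

\section{Introduction and estimation}

Consider independent random vectors $X,X_1,X_2,\dots$ in $\R^d$ with common law
$P$, and write $P_n$ for the empirical measure of $X_1,\dots,X_n$. Put
$\phi(u):=-u\log|u|$, with $\phi(0):=0$. When $P$ has a density $f$, its
differential entropy is $H(f):=\int\phi(f(x))\,dx$. For a kernel $K$ and a
bandwidth $h>0$, let
\[
f_{n,h}(x):=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),
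\qquad f_h(x):=\E f_{n,h}(x).
\]
Estimation of $H(f)$ by substituting $f_{n,h}$ for $f$ goes back to Dmitriev and
Tarasenko \cite{DT}; see \cite{BDGM} for a survey. For a threshold
$\gamma\ge0$, set
\[
H_{n,h,\gamma}:=\int_{\{f_{n,h}\ge\gamma\}}\phi(f_{n,h}),\qquad
\widehat\E H_{n,h,\gamma}:=\int_{\{f_{n,h}\ge\gamma\}}\phi(f_{h}),\qquad
H_{n,h}:=H_{n,h,0}.
\]

The bandwidth is usually chosen from the data, so one wants bounds that hold for
many $h$ at once. For a bounded density with finite entropy, a right-continuous
kernel of bounded variation and $\gamma_n\downarrow0$, the main theorem of
Bouzebda and Elhattab \cite{BE} gives a finite $\Upsilon$ with
\begin{equation}\label{BE}
\limsup_{n\to\infty}\ \sup_{c\log n/(n\gamma_n^4)\le h^d\le1}
\frac{\sqrt{nh^d\gamma_n^4}\,
|H_{n,h,\gamma_n}-\widehat\E H_{n,h,\gamma_n}|}
{\sqrt{\log(1/h^d)\vee\log\log n}}\le\Upsilon\quad\text{a.s.}
\end{equation}
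(The $h$ in their rates is the volume of the window, which is $h^d$ here.) They
deduce it from the bound of Einmahl and Mason \cite{EM} for
$\|f_{n,h}-f_h\|_\infty$. This method needs a threshold, a random centering and
a lower limit on $h$, and its rate is that of density estimation.

Faster rates are known in more restricted settings. Gin\'e and Mason \cite{GM}
obtain uniform-in-bandwidth rates and central limit theorems for a leave-one-out
estimator, under a condition that is met by densities bounded away from zero on
their support. Eggermont and LaRiccia \cite{EL} prove asymptotic efficiency of
$H_{n,h_n}$ for smooth univariate densities. Goldfeld et al.\ \cite{GGNP} obtain
the rate $n^{-1/2}$ for a Gaussian kernel, a fixed bandwidth and subgaussian
$P$. Minimax and efficient estimation over smoothness classes, by other
estimators, is treated in \cite{HJWW,BSY}. Closest in spirit to the present work
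are the bounded-difference arguments of Antos and Kontoyiannis \cite{AK} for
discrete entropy and of Paninski and Yajima \cite{PY} for undersmoothed kernel
estimators. They concern one alphabet or one bandwidth at a time.

Our main result removes the threshold, centers at the true expectation, takes
the supremum over all $h>0$, and assumes nothing about $P$. We know of no earlier
bound for $H_{n,h}$ that is uniform over all bandwidths. We also improve
\eqref{BE} itself, under weaker hypotheses and uniformly in the threshold. That
uniformity is left open in \cite[Section 3]{BE}.

Below, $\|\cdot\|$ is the maximum norm on $\R^d$. We use the following
conditions.
\begin{description}
\item[(K.1)] $K$ is a Borel function, $\kappa:=\sup|K|<\infty$, and the total
variations of $K$ along straight lines are uniformly bounded;
\item[(K.2)] $K$ is integrable and $\int K=1$;
\item[(K.3)] $K\ge0$, and $\int\|u\|^pK(u)\,du<\infty$ for some $p>0$.
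\end{description}
Every kernel admitted in \cite{BE} satisfies (K.1--2). Indeed, a
right-continuous function of bounded Hardy--Krause variation is a mixture of
indicators of orthants with respect to a finite signed measure, and a line meets
an orthant in an interval. The uniform, Epanechnikov and Gaussian kernels satisfy
all three conditions.

Section 2 contains the statements, Section 3 some open questions, and Section 4
the proofs.

\section{Main results}

For $h>0$, let $Q_h(x)$ be the half-open dyadic cube of side
$2^{\lfloor\log_2h\rfloor}$ that contains $x$. Define
\[
\ell_h(x):=-\log P(Q_h(x)),\qquad \ell_{n,h}:=\ell_h\wedge\log n,\qquad
s_n^2:=\sup_{h>0}\Var\ell_{n,h}(X).
\]
Clearly $s_n\le\frac12\log n$. Since $\Var Y=\frac12\E(Y-Y')^2$ for an
independent copy $Y'$ of $Y$, the sequence $s_n$ is nondecreasing. Its limit
$s_\infty\in[0,\infty]$ satisfies $s_\infty^2=\sup_{h>0}\Var\ell_h(X)$. Finally,
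put
\[
\Delta_n:=\sup_{0<h<\infty}|H_{n,h}-\E H_{n,h}|,\qquad
\beta_n:=\sqrt{\frac{2\log\log n}{n}}.
\]

\begin{theorem}\label{main}
Assume {\rm(K.1--3)}. There is a constant $C_0$, depending only on $K$ and $d$,
such that for every law $P$ on $\R^d$ the following hold almost surely.
\begin{enumerate}
\item[\rm(i)] $\displaystyle\limsup_{n\to\infty}
\frac{\Delta_n}{\beta_n\log n}\le\frac12$.
\item[\rm(ii)] If $s_\infty=\infty$, then $\displaystyle
1\le\limsup_{n\to\infty}\frac{\Delta_n}{s_n\beta_n}\le\sqrt2$.
\item[\rm(iii)] If $s_\infty<\infty$, then $\displaystyle s_\infty-C_0\le
\limsup_{n\to\infty}\frac{\Delta_n}{\beta_n}\le\sqrt2\,s_\infty+C_0$.
\end{enumerate}
For every such $K$, each of the constants $\frac12$ in {\rm(i)} and $1$ and
$\sqrt2$ in {\rm(ii)} is attained by some $P$.
\end{theorem}

The theorem rests on a linear approximation whose error bound does not depend on
$P$. It holds even when $nh^d$ is small, so that $f_{n,h}$ need not be close to
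$f_h$.

\begin{theorem}\label{lin}
Assume {\rm(K.1--3)}. There are $C_1$ and $N_0$, depending only on $K$ and $d$,
such that for every $P$ and $N\ge N_0$, with probability at least
$1-(\log N)^{-2}$,
\[
\max_{N/2\le n\le N}\ \sup_{h>0}
\big|H_{n,h}-\E H_{n,h}-(P_n-P)\ell_{N,h}\big|\le C_1\beta_N .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume {\rm(K.1--3)}, and let $P$ have a density $f$. Then
$\Delta_n=O(\beta_n)$ a.s.\ if and only if
\begin{equation}\label{crit}
\E\log^2f(X)<\infty\quad\text{and}\quad\E\,\ell_1(X)^2<\infty.
\end{equation}
Both conditions hold if $f$ is bounded and $\E\log^2(1+\|X\|)<\infty$.
\end{corollary}

We now return to the estimator and the centering in \eqref{BE}. Here the kernel
may take negative values and needs no moment.

\begin{theorem}\label{thr}
Assume {\rm(K.1--2)}, and let $P$ have a density $f\le B$. There is a constant
$C_2=C_2(K,d,B)$ such that, almost surely, for all large $n$,
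\begin{equation}\label{thrbound}
|H_{n,h,\gamma}-\widehat\E H_{n,h,\gamma}|\le
C_2\,\frac{\log(e/\gamma)}{\sqrt\gamma}
\sqrt{\frac1{nh^d}+\frac{\log\log n}{n}}
\end{equation}
simultaneously for all $n^{-1/d}\le h\le1$ and $0<\gamma\le1$.
\end{theorem}

\begin{remark}\rm
The ratio of this bound to the rate in \eqref{BE} is
$O(\gamma_n^{3/2}\log(e/\gamma_n))$, so \eqref{BE} holds with $\Upsilon=0$. The
order $\log(1/\gamma)/\sqrt{nh^d\gamma}$ cannot be lowered. To see this, fix
$\gamma\le e^{-4}$, let $f$ be uniform on a cube of volume $1/\gamma$, let $K$
be the indicator of $[-\frac12,\frac12)^d$, and let $h^d=n^{-a}$ with $0<a<1$.
Then $f_h\le\gamma$, and eventually $f_{n,h}\le2\gamma$ by
\cite[Theorem 1]{EM}. As $\phi'\ge\frac12\log(1/\gamma)$ on $(0,2\gamma]$, the
left side of \eqref{thrbound} is at least
$\frac12\log(1/\gamma)\int(f_{n,h}-\gamma)_+$. By the central limit theorem and
Fact 1 below, this integral is a.s.\ equivalent to $(2\pi nh^d\gamma)^{-1/2}$.
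\end{remark}

The last result concerns convergence to $H(f)$. It involves $\E\ell_1(X)$, the
entropy of the integer part of $X$, whose finiteness is a classical tail
condition \cite{BDGM}.

\begin{theorem}\label{cons}
Assume {\rm(K.1--3)}, and let $P$ have a density with $\int f|\log f|<\infty$.
\begin{enumerate}
\item[\rm(i)] Suppose that $\E\ell_1(X)<\infty$. Let $0<h_n'\le h_n''<\infty$
and $0\le\gamma_n\to0$. Then
\[
\sup_{h_n'\le h\le h_n''}\ \sup_{0\le\gamma\le\gamma_n}
|H_{n,h,\gamma}-H(f)|\to0\quad\text{a.s.}
\]
if and only if $h_n''\to0$ and $n(h_n')^d\to\infty$.
\item[\rm(ii)] If $\E\ell_1(X)=\infty$, there are $h_n\to0$ with
$nh_n^d\to\infty$ and $H_{n,h_n}\to\infty$ a.s.
\end{enumerate}
\end{theorem}

The corresponding corollary in \cite{BE} assumes a bounded Lipschitz density and
$n(h_n')^d\gamma_n^4/\log n\to\infty$. For the nearest neighbor estimator, a
necessary and sufficient tail condition for $L_1$ consistency is due to Devroye
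and Gy\"orfi \cite{DG}.

\begin{remark}\rm
By Theorem \ref{main}(i), for each $\epsilon>0$ the band
$H_{n,h}\pm(\frac12+\epsilon)\beta_n\log n$ eventually contains the whole curve
$h\mapsto\E H_{n,h}$, almost surely. Its width involves no unknown quantity. The
remaining error $\E H_{n,h}-H(f)$ is deterministic, and is bounded by
\eqref{low} and \eqref{up} below.
\end{remark}

\section{Concluding remarks and future works}

The random fluctuations of $H_{n,h}$ are small for all bandwidths and all laws.
Conditions on $h$ and $P$ are needed for consistency only because of the bias.

Three questions are not settled here. We do not identify the exact limit in
Theorem \ref{main}(iii), where our bound on the nonlinear remainder has the same
order as the linear term. The proof of Theorem \ref{lin} uses $K\ge0$, so kernels
of higher order are covered only by Theorem \ref{thr}. We also do not treat the
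resubstitution estimator, which is the second estimator studied in \cite{BE}.

\section{Proofs}

The letters $C,c$ denote positive constants that may change from line to line
and depend only on $K$ and $d$ (and on $B$ in the proof of Theorem \ref{thr}).
The integer $N$ is large, and $L:=\log N$. We write
$\omega(u):=(1+\|u\|)^{-d-1}$, and $\zeta_1,\zeta_2,\dots$ are independent fair
signs, independent of the sample. We use three known inequalities.

\medskip\noindent{\bf Fact 1} (McDiarmid \cite{McD}). If $Z$ is a function of
$n$ independent variables, and changing one of them changes $Z$ by at most $b$,
then $\PP(|Z-\E Z|>t)\le2\exp(-2t^2/(nb^2))$.

\medskip\noindent{\bf Fact 2} (Freedman \cite{Fr}). If $d_1,\dots,d_n$ are
martingale differences with $|d_i|\le b$, and $V$ is the sum of their
conditional variances, then
\[
\PP\Big(\max_{k\le n}\Big|\sum_{i\le k}d_i\Big|>t,\ V\le v\Big)
\le2\exp\Big(-\frac{t^2}{2v+2bt}\Big).
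\]

\noindent{\bf Fact 3} (Talagrand \cite{Ta}, in the form stated in \cite{EM}).
Let $\mathcal G$ be a countable class of functions with $|g|\le b$ and
$\Var g(X)\le\sigma^2$, and let
$\mathcal R:=\E\sup_{g}|\sum_{i\le N}\zeta_ig(X_i)|$. With universal constants
$A_1,A_2>0$,
\[
\PP\Big(\max_{n\le N}\sup_{g}n|(P_n-P)g|\ge A_1(\mathcal R+t)\Big)
\le2e^{-A_2t^2/(N\sigma^2)}+2e^{-A_2t/b}.
\]

\subsection*{Proof of Theorem \ref{main}.}

We use Theorem \ref{lin}, which is proved independently below. The functions
$\ell_{N,h}$ form a countable class, take values in $[0,L]$, and are
nonincreasing in $h$. For an interval $I\subset(0,\infty)$ put
\[
\Omega_I:=\sup_{h\in I}\ell_{N,h}-\inf_{h\in I}\ell_{N,h}.
\]

\noindent\emph{Upper bounds.} Fix $\epsilon\in(0,\frac14)$, and let
$s_N\vee1\le s\le L$. The level sets of
$h\mapsto\lfloor P\ell_{N,h}/s\rfloor$ are at most $2L/s$ intervals. For $h,h'$
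in one of them, $\|\ell_{N,h}-\ell_{N,h'}\|_{L_2(P)}\le3s$. Let
$\underline\ell$ be the infimum of $\ell_{N,h}$ over this interval. Then
$v(h):=P(\ell_{N,h}-\underline\ell)^2$ is monotone with values in $[0,9s^2]$,
and
\begin{equation}\label{mono}
P(\ell_{N,h}-\ell_{N,h'})^2\le|v(h)-v(h')|,
\end{equation}
because $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. Splitting further according to
$\lfloor v/(\epsilon s)^2\rfloor$, we partition $(0,\infty)$ into at most
$20L/(s\epsilon^2)$ intervals $I$ with $P\Omega_I^2\le\epsilon^2s^2$.

Choose a point $h_I$ in each $I$, and let
$t:=(1+\epsilon)s\sqrt{2N\log(L^2/s)}$. By Fact 2, for large $N$,
\[
\PP\Big(\max_I\max_{n\le N}n|(P_n-P)\ell_{N,h_I}|>t\Big)
\le\frac{40L}{s\epsilon^2}\Big(\frac{s}{L^2}\Big)^{1+\epsilon}
\le\frac{40}{\epsilon^2L^{1+\epsilon}}.
\]
Next consider the class
$\{\ell_{N,h}-\inf_{h'\in I}\ell_{N,h'}:h\in I\}$. The argument for
\eqref{mono}, applied to $P_N$, covers it by $2\delta^{-2}$ balls of $L_2(P_N)$
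of radius $\delta(P_N\Omega_I^2)^{1/2}$, for $0<\delta\le1$. Dudley's entropy
bound \cite[Corollary 2.2.8]{VW} gives $\mathcal R\le C\epsilon s\sqrt N$. By
Fact 3, the centered partial sums over this class are at most
$C\epsilon s\sqrt{N\log L}$, except with probability $4L^{-4}$. Hence, except
with probability $C\epsilon^{-2}L^{-1-\epsilon}$,
\[
\max_{n\le N}\sup_{h>0}n|(P_n-P)\ell_{N,h}|
\le(1+C\epsilon)\,s\sqrt{2N\log(L^2/s)}.
\]
Apply this bound, Theorem \ref{lin} and the Borel--Cantelli lemma along
$N_k=\lceil(1+\epsilon)^k\rceil$. Almost surely, for large $k$ and
$N_{k-1}<n\le N=N_k$,
\[
\Delta_n\le C_1\beta_n+(1+C\epsilon)\,s\,\beta_n\sqrt{\log(L^2/s)/\log L}.
\]
The choice $s=L/2$ gives (i) as $\epsilon\downarrow0$. The choice $s=s_N+1$
gives the upper bounds in (ii) and (iii), since
$0\le\ell_{N,h}-\ell_{n,h}\le\log2$ implies $s_N\le s_n+1$.

\medskip\noindent\emph{Lower bounds.} We may assume $s_\infty>0$. Let now
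$N_k=A^k$ for a large integer $A$, so that $\log\log N_k\sim\log k$. Choose $h_k$
such that $g_k:=\ell_{N_k,h_k}-P\ell_{N_k,h_k}$ has standard deviation
$\sigma_k\sim s_{N_k}$. Since $|g_k|\le\log N_k$, Kolmogorov's lower exponential
bound \cite[Lemma 8.1]{LT} gives, for fixed $x>0$,
\begin{equation}\label{kolm}
\PP\Big(\sum_{N_{k-1}<i\le N_k}g_k(X_i)>
x\sigma_k\sqrt{2(N_k-N_{k-1})\log k}\Big)\ge k^{-x^2-o(1)}.
\end{equation}
These events are independent, so for $x<1$ infinitely many of them occur. By
Fact 2, eventually
\begin{equation}\label{past}
\Big|\sum_{i\le N_{k-1}}g_k(X_i)\Big|\le3\sigma_k\sqrt{N_{k-1}\log k},
\end{equation}
the exceptional probability being $O(k^{-4})$. Thus, almost surely,
\[
\limsup_{k\to\infty}\frac{P_{N_k}g_k}{s_{N_k}\beta_{N_k}}
\ge x\sqrt{1-1/A}-\frac3{\sqrt{2A}}.
\]
Use Theorem \ref{lin}, and let $x\uparrow1$ and $A\to\infty$.

\medskip\noindent\emph{The constants are attained.} Let $P$ give mass $\frac12$
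to the origin and spread mass $\frac12$ uniformly on $[1,2)^d$. For small $h$,
$\ell_{n,h}(X)$ equals $\log2$ or $\log n$ with equal probabilities. So
$s_n\sim\frac12\log n$. Together, (i) and (ii) then force the upper limit to be
$\frac12$ in (i) and $1$ in (ii).

For $\sqrt2$, let $X=(Y,0,\dots,0)$, where the binary digits of $Y\in[0,1)$ come
in independent blocks. Put $m_j:=\lceil\log(j+1)\rceil$. Block $j$ starts with a
fair digit $\theta_j$. If $\theta_j=1$, it continues with $m_j$ independent fair
digits and then $m_j$ zeros. If $\theta_j=0$, these two groups come in the
opposite order.

Now $\ell_{2^{-r}}(X)/\log2$ is the number of fair digits among the first $r$.
Let $c_j:=\log2\sum_{i\le j}(1+m_i)$. If position $r$ is in block $j$, then
$\ell_{2^{-r}}(X)$ is a function of $\theta_j$. Its two values lie in
$[c_{j-1},c_j]$ and differ by at most $m_j\log2$, with equality in the middle of
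the block. Let $J$ be the largest index with $c_J\le\log N_k$. Then
$J=k^{1-o(1)}$ and $s_{N_k}\sim\frac12m_J\log2$. Up to additive constants, the
variables $\ell_{N_k,h}(X)$ include $m_j\theta_j\log2$ for $J/2\le j\le J$. These
are independent, with standard deviations equivalent to $s_{N_k}$. So for
$1<x<\sqrt2$ at least one of them, after centering, realizes the event in
\eqref{kolm} with probability at least $k^{1-x^2-o(1)}$, which is not summable.
Also \eqref{past} eventually holds for all of them. The preceding argument now
gives the lower bound $\sqrt2$. \fin

\subsection*{Proof of Theorem \ref{lin}.}

We first bound the effect of deleting one observation, for an arbitrary
configuration of points. A martingale inequality turns these bounds into
concentration. We then reduce $(0,\infty)$ to a number of bandwidths that is
polynomial in $N$, and these to a number that is polynomial in $L$.

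Put $\alpha:=p/(2(p+d))$. For $T\ge1$, $\|v\|\le1$ and $1\le\lambda\le2$,
\begin{equation}\label{mod}
\begin{gathered}
\int_{\|u\|>T}K\le CT^{-\alpha},\qquad\int K^{1-\alpha}\le C,\\
\int|K(u+v)-K(u)|\,du\le C\|v\|^\alpha,\qquad
\int|K(u/\lambda)-K(u)|\,du\le C(\lambda-1)^\alpha .
\end{gathered}
\end{equation}
The first line follows from (K.3) by the inequalities of Markov and H\"older. For
the second line, integrate along lines parallel to $v$, or along rays from the
origin. By (K.1), the region $\|u\|\le T$ contributes at most $CT^d\|v\|$,
respectively $CT^d(\lambda-1)$. Its complement contributes at most $CT^{-p}$, and
we optimize in $T$.

Let $\eta:=N^{-1/\alpha}$ and $\psi(a):=a\log(a+\eta)$. For $i\le n\le N$ define
\[
G_{n,h}(y):=\sum_{j\le n}K\Big(\frac{y-X_j}h\Big),\quad
S_{n,h}:=h^{-d}\!\int\psi(G_{n,h}(y))\,dy,\quad g_i(u):=G_{n,h}(X_i+hu).
\]
Then $K\le g_i\le\kappa N$, $S_{n,h}=\sum_i\int K\log(g_i+\eta)$, and
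$nH_{n,h}=n\log(nh^d)-\sum_i\int K\log g_i$. Since
$\log(1+x)\le x^\alpha/\alpha$, we have $\int K\log(1+\eta/g_i)\le C/N$. Hence
\begin{equation}\label{HS}
|nH_{n,h}-n\log(nh^d)+S_{n,h}|\le Cn/N.
\end{equation}
For $0\le b\le a\le\kappa N$, put $F(a,b):=\psi(a)-\psi(a-b)$ and
$F^*(a,b):=b\log(a+\eta)$. Let
\[
\delta_{i,n,h}:=\int F(g_i(u),K(u))\,du,\qquad
\delta^*_{i,n,h}:=\int F^*(g_i(u),K(u))\,du .
\]
Then $S_{n,h}-\delta_{i,n,h}$ does not depend on $X_i$, and
$S_{n,h}=\sum_i\delta^*_{i,n,h}$. Also $0\le F-F^*\le b$.

On $(0,\kappa N]$ we have $|\psi'|\le CL$ and $0\le\psi''(a)\le2/a$. Therefore
$|F|\le CLb$, $|\partial_bF|\le CL$ and $|\partial_aF|\le CLb/a$; for the last
bound, treat $b\le a/2$ and $b>a/2$ separately. In particular
$|\delta_{i,n,h}|\le CL$. Moreover, with $0/0:=0$,
\begin{equation}\label{lip}
|F(a,b)-F(a',b')|\le
CL\Big(|b-b'|+(b\wedge b')\frac{|a-a'|}{a\vee a'}\Big).
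\end{equation}
To see this, first lower $b$ and $b'$ to $b\wedge b'$. Then use the bound on
$\partial_aF$ if $a\vee a'\le2(a\wedge a')$, and the bound on $|F|$ otherwise.
All these bounds hold for $F^*$ as well.

We need the counts
\[
n_i:=\#\{j\le n:X_j\in Q_h(X_i)\},\qquad
\nu_i(r):=\#\{j\le n:\|X_j-X_i\|\le r\},
\]
and the nondecreasing function $\Lambda_n(r):=\sum_{i\le n}\log\nu_i(r)$. As in
the covering arguments familiar from kernel regression,
\begin{equation}\label{cover}
\sum_{i:X_i\in D}1/\nu_i(r)\le1\quad\text{for every set $D$ of diameter at most
$r$.}
\end{equation}
A ball of radius $r$ is a union of $2^d$ such sets, and
$\log(\nu/(\nu-1))\le2/\nu$ for $\nu\ge2$. So deleting one observation changes
$\Lambda_n(r)$ by at most $L+2^{d+1}\le2L$.

\begin{lemma}\label{det}
For any points $X_1,\dots,X_N$, any $m\le n\le N$, $M\ge2$ and $0<h\le h'$:
\begin{enumerate}
\item[\rm(a)] $\sum_{i\le n}|\delta_{i,n,h}-\log n_i|^4\le Cn$;
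\item[\rm(b)] $\sum_{i\le m}|\delta_{i,n,h}-\delta_{i,m,h}|\le CL(n-m)$;
\item[\rm(c)] $\sum_{i\le n}|\delta_{i,n,h}-\delta_{i,n,h'}|\le CLnM^{-\alpha}$,
provided $h'\le(1+1/M)h$;
\item[\rm(d)] $\sum_{i\le n}|\delta_{i,n,h}-\delta_{i,n,h'}|\le
CL\{nM^{-\alpha}+\Lambda_n(Mh')-\Lambda_n(h/M)\}$.
\end{enumerate}
The same holds for $\delta^*$. In particular, the bounds in {\rm(c)} and
{\rm(d)} apply to $|S_{n,h}-S_{n,h'}|$.
\end{lemma}

\noindent\emph{Proof.} (a) Rescale so that $h=1$. The cubes then form a grid of
side in $(\frac12,1]$. As $\omega(y-x)\le2^{d+1}\omega(y-x')$ for
$\|x-x'\|\le1$, we have for every $y$
\[
n_i\,\omega(y-X_i)\le C\sum_j\omega(y-X_j),\qquad
\sum_i\frac{\omega(y-X_i)}{n_i}\le\sum_Q\sup_{x\in Q}\omega(y-x)\le C .
\]
With $G=G_{n,1}$, it follows that
\begin{align*}
\sum_i\int K\omega\,\frac{n_i}{g_i}
&=\int\sum_i\frac{K(y-X_i)}{G(y)}\,n_i\,\omega(y-X_i)\,dy\le Cn,\\
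\sum_i\int K\omega\,\frac{g_i}{n_i}
&\le\kappa\int G(y)\sum_i\frac{\omega(y-X_i)}{n_i}\,dy\le Cn .
\end{align*}
For $t>0$ we have $|\log t|\le\log(1/\omega)+\log_+(\omega(t+1/t))$, and so
$\log^4t\le8\log^4(1/\omega)+C\omega(t+1/t)$. By (K.3),
$\sum_i\int K\log^4(g_i/n_i)\le Cn$. Now apply Jensen's inequality, noting that
$\delta_{i,n,h}$ and $\delta^*_{i,n,h}$ are within $C$ of $\int K\log g_i$.

(b) By \eqref{lip}, the sum is at most
\[
CLh^{-d}\int G_{m,h}\,\frac{G_{n,h}-G_{m,h}}{G_{n,h}}\le CL(n-m).
\]

(c) Rescale so that $h=1$ and $h'=\lambda$. Then
\[
\delta_{i,n,\lambda}=\lambda^{-d}\int
F\big(G_{n,\lambda}(y),K((y-X_i)/\lambda)\big)\,dy .
\]
Dropping the factor $\lambda^{-d}$ costs at most $CL/M$ for each $i$. Apply
\eqref{lip} at each $y$, sum over $i$ and integrate. Each of the two terms in
the parentheses contributes at most $n\int|K(u/\lambda)-K(u)|\,du$, and
\eqref{mod} applies.

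(d) Put $r:=h/M$, $R:=Mh'$ and $\nu_i:=\nu_i(R)$. Let $t\in\{h,h'\}$, so that
$Mr\le t\le R/M$, and let $g_i(u)=\sum_jK(u+(X_i-X_j)/t)$. We compare
$\delta_{i,n,t}$ with a quantity that does not depend on $t$. By \eqref{lip},
\[
\Big|\delta_{i,n,t}-\int F(\nu_iK,K)\Big|
\le CL\int\min\big(K,|g_i/\nu_i-K|\big).
\]
The region $\|u\|>M/2$ contributes at most $CM^{-\alpha}$ to the last integral.
On $\|u\|\le M/2$, write $g_i-\nu_iK$ as a sum over $j$, subtracting $K(u)$ from
each term with $\|X_i-X_j\|\le R$. The terms with $\|X_i-X_j\|\le r$ contribute
at most $CM^{-\alpha}$, by \eqref{mod}. Those with $r<\|X_i-X_j\|\le R$
contribute at most
\[
2(1-\nu_i(r)/\nu_i(R))\le2\log(\nu_i(R)/\nu_i(r)).
\]
In the remaining terms, substitute $z=u+(X_i-X_j)/t$. Then $\|z\|>M/2$ and
$\|X_i-X_j-tz\|\le R/2$. Summed over $i$, they contribute at most
\[
\sum_j\int_{\|z\|>M/2}K(z)\sum_{i:\|X_i-X_j-tz\|\le R/2}\frac1{\nu_i}\,dz
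\le CnM^{-\alpha},
\]
by \eqref{cover}. Adding the bounds for $t=h$ and $t=h'$ proves (d). \fin

By (c), $S_{n,h}$ is continuous in $h$, uniformly in the sample. Letting
$N\to\infty$ in \eqref{HS} shows that $H_{n,h}$ and $\E H_{n,h}$ are continuous
in $h$. So the suprema in Theorems \ref{main} and \ref{lin} are measurable.

The next lemma is an inequality of Efron--Stein type; compare \cite{BBLM}. It
uses exchangeability to control conditional variances by deletions alone.

\begin{lemma}\label{conc}
Let $Z,\xi_1,\dots,\xi_n$ be bounded functions of $X_1,\dots,X_n$ such that
$|\xi_i|\le b$ and $Z-\xi_i$ does not depend on $X_i$. Let $m\le n$, and suppose
that permuting $X_1,\dots,X_m$ permutes $\xi_1,\dots,\xi_m$ in the same way. If
$\sigma>0$ and $(n-m)b^2\le n\sigma^2$, then
\[
\PP(|Z-\E Z|>t)\le2\exp\Big(-\frac{t^2}{8n\sigma^2+4bt}\Big)
+\frac{b^4}{\sigma^4}\,\PP\Big(\sum_{i\le m}\xi_i^4>n\sigma^4\Big).
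\]
\end{lemma}

\noindent\emph{Proof.} Let $\E_k$ denote expectation given $X_1,\dots,X_k$. The
martingale differences of $Z$ are $d_i=\E_i\xi_i-\E_{i-1}\xi_i$. Thus
$|d_i|\le2b$ and $\E_{i-1}d_i^2\le\E_{i-1}\xi_i^2$. Let $D$ be the event in the
last term. By Doob's inequality, except with probability $(b/\sigma)^4\PP(D)$,
we have $\E_k\mathbf 1_D\le(\sigma/b)^4$ for all $k$. In that case
$\E_k\sum_{j\le m}\xi_j^4\le2n\sigma^4$ for all $k$. By symmetry,
$\E_{i-1}\xi_j^4=\E_{i-1}\xi_i^4$ for $i\le j\le m$. Therefore
\[
\sum_{i\le n}\E_{i-1}d_i^2\le
\sum_{i\le m}\Big(\frac{2n\sigma^4}{m-i+1}\Big)^{1/2}+(n-m)b^2\le4n\sigma^2,
\]
and Fact 2 applies. \fin

We next construct deterministic partitions of $(0,\infty)$. Let
$\Phi:(0,\infty)\to[0,1]$ be nondecreasing and let $M\ge2$ be an integer. The
level sets of $\lfloor M\Phi\rfloor$ are at most $M+1$ intervals. In each such
interval $U$, call $J=\{h:h/M\in U,\ Mh\in U\}$ a \emph{quiet} interval. It
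satisfies
\begin{equation}\label{quiet}
\Phi(Mh')-\Phi(h/M)\le1/M\qquad(h\le h'\text{ in }J).
\end{equation}
The set $U\setminus J$ consists of at most two intervals, each with endpoints in
ratio at most $M^2$. Cut them into at most $CM\log M$ \emph{short} intervals,
with endpoints in ratio at most $1+1/M$. Separately, the level sets of
$h\mapsto\lfloor M\,P\ell_{N,h}/L\rfloor$ are at most $M+1$ intervals $I$, and by
monotone convergence
\begin{equation}\label{osc}
P\Omega_I\le L/M .
\end{equation}
The common refinement of the two partitions has at most $CM^3$ intervals. We
call them the \emph{$(\Phi,M)$-cells}.

Finally, define
\[
Z_{n,h}:=S_{n,h}+\sum_{i\le n}(\ell_{N,h}(X_i)-L),\qquad
\bar Z_{n,h}:=Z_{n,h}-\E Z_{n,h}.
\]
By \eqref{HS}, it suffices to prove that with probability at least $1-L^{-2}$,
\begin{equation}\label{goal}
\max_{N/2\le n\le N}\ \sup_{h>0}|\bar Z_{n,h}|\le C\sqrt{N\log L}.
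\end{equation}

\noindent\emph{Step 1: one pair $(n,h)$.} For a cube $Q$ of the grid, let $n_Q$
be the number of $j\le n$ with $X_j\in Q$, and let $w_Q:=1\vee NP(Q)$. Deleting
$X_i$ changes $Z_{n,h}$ by $\xi_i=\delta_{i,n,h}-\log w_{Q_h(X_i)}$, and
$|\xi_i|\le CL$. By Lemma \ref{det}(a), $\sum_i\xi_i^4\le C(n+W)$, where
\[
W:=\sum_{Q:n_Q\ge1}n_Q\log^4(n_Q/w_Q).
\]
We have $\E n_Q^2\le NP(Q)(1+NP(Q))$ and $\PP(n_Q\ge1)\le1\wedge NP(Q)$. As
$\log^4t\le C(t+1/t)$,
\begin{equation}\label{EW}
\E W\le C\sum_Q\big(\E n_Q^2/w_Q+w_Q\PP(n_Q\ge1)\big)\le CN .
\end{equation}
Changing one observation changes $W$ by at most $CL^4$. By Fact 1,
$\sum_i\xi_i^4\le CN$ except with probability $2e^{-cN/L^8}$. Lemma \ref{conc},
with $m=n$, $b=CL$ and $\sigma=C$, gives
\begin{equation}\label{one}
\PP(|\bar Z_{n,h}|>t)\le2\exp\Big(-\frac{ct^2}{N+Lt}\Big)+e^{-\sqrt N}.
\end{equation}

\noindent\emph{Step 2: coarse cells.} Let $M:=\lceil L^{9/\alpha}\rceil$. Divide
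the integers in $[N/2,N]$ into at most $M$ consecutive blocks of diameter at most
$N/M$. For the block with first element $m$, use the $(\Phi,M)$-cells with
$\Phi(r):=\E\Lambda_m(r)/(NL)$. We claim that for $n$ in this block and $h,h'$ in
one cell,
\begin{equation}\label{incr}
\PP\big(|\bar Z_{n,h}-\bar Z_{m,h'}|>\sqrt N\big)\le e^{-cL^2}.
\end{equation}
Let $\xi_i$ be the change in $Z_{n,h}-Z_{m,h'}$ caused by deleting $X_i$. Again
$|\xi_i|\le CL$. By Lemma \ref{det}(b), followed by (c) or (d) for the first $m$
points,
\[
\sum_{i\le m}|\xi_i|\le CL(NM^{-\alpha}+Y)+\sum_{i\le m}\Omega_I(X_i).
\]
Here $I$ is the interval in \eqref{osc} that contains the cell. If the cell lies
in a short interval, $Y=0$. If it lies in a quiet one,
$Y=\Lambda_m(M(h\vee h'))-\Lambda_m((h\wedge h')/M)$.

By \eqref{quiet} and \eqref{osc}, both $Y$ and $\sum_{i\le m}\Omega_I(X_i)$ have
mean at most $NL/M$. Both change by at most $CL$ when one observation changes.
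By Fact 1, both are at most $2NL/M$ except with probability $4e^{-cN/M^2}$. Then
\[
\sum_{i\le m}\xi_i^4\le CL^3\sum_{i\le m}|\xi_i|\le CNL^5M^{-\alpha}\le CNL^{-4}.
\]
Since $n-m\le N/M$, Lemma \ref{conc} applies with $b=CL$ and $\sigma=C/L$, and
gives \eqref{incr}.

Choose one representative $(m,h')$ for each block and each of its cells. There
are at most $CM^4\le L^C$ of them. By \eqref{one}, except with probability
$L^{-3}$, they all satisfy
\begin{equation}\label{reps}
|\bar Z_{m,h'}|\le C\sqrt{N\log L}.
\end{equation}

\noindent\emph{Step 3: fine cells.} Now take the $(\Phi,M)$-cells with
$M:=\lceil N^{5/\alpha}\rceil$ and $\Phi(r):=\PP(\|X_1-X_2\|\le r)$. For a quiet
interval $J$, call a pair of indices \emph{active} if the distance between the
two observations belongs to $(h/M,Mh']$ for some $h\le h'$ in $J$. By
\eqref{quiet} and monotone convergence, a given pair is active with probability
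at most $1/M$. So two disjoint active pairs exist in $\{1,\dots,N\}$ with
probability at most $N^4/M^2$. For each $I$ in \eqref{osc},
$\PP(\Omega_I(X)>L/N)\le N/M$. So two observations satisfy $\Omega_I(X_i)>L/N$
with probability at most $N^4/M^2$. There are at most $M+1$ intervals of each
kind. Hence, except with probability $4N^4/M\le4/N$, none of these events occurs.

Suppose that none occurs. Then $\sum_{i\le N}\Omega_I(X_i)\le2L$ for every $I$.
For every quiet $J$, deleting at most two observations leaves no active pair.
Consequently $\Lambda_n(Mh')-\Lambda_n(h/M)\le8L$ for all $n\le N$ and all
$h\le h'$ in $J$. Lemma \ref{det}(c),(d) now gives
\begin{equation}\label{fine}
|Z_{n,h}-Z_{n,h'}|\le CL^2\quad\text{for all $n\le N$ and all $h,h'$ in a common
fine cell.}
\end{equation}
Since $|Z_{n,h}|\le CNL$ always, the same bound holds for
$|\E Z_{n,h}-\E Z_{n,h'}|$.

\medskip\noindent\emph{Conclusion.} Pick one $h$ in each fine cell. With
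$N/2\le n\le N$, this gives at most $N^C$ deterministic pairs $(n,h)$. Compare
each with its representative from Step 2, using \eqref{incr}. Together with
\eqref{reps} and \eqref{fine}, this proves \eqref{goal} outside an event of
probability at most $N^Ce^{-cL^2}+L^{-3}+4/N\le L^{-2}$. \fin

\subsection*{Proof of Corollary \ref{cor}.}

By Theorem \ref{main}, we must show that \eqref{crit} is equivalent to
$s_\infty<\infty$. For $k\ge0$, let $q_k(x):=2^{kd}P(Q_{2^{-k}}(x))$. This is a
density, and $\Var\log q_k(X)=\Var\ell_{2^{-k}}(X)$. By the Lebesgue
differentiation theorem, $q_k\to f$ a.e. If $s_\infty<\infty$, then $\ell_1(X)$
is square integrable. So is $\log f(X)$, by Fatou's lemma applied to
$(\log q_k(X_1)-\log q_k(X_2))^2$.

Conversely, assume \eqref{crit}. For $h\ge1$ we have $0\le\ell_h\le\ell_1$. For
$k\ge0$,
\[
-\ell_1-\log_+(q_0/q_k)\le\log q_k\le\log f+\log_+(q_k/f)\qquad P\text{-a.e.}
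\]
Both ratios have $P$-mean at most $1$, and $\log_+^2t\le t$. So $\log q_k$ is
bounded in $L_2(P)$, and $s_\infty<\infty$.

For the last assertion, use $-\log q\le-\log\omega+\log_+(\omega/q)$ with $q=f$
and with $q=q_0$. In both cases $P(\omega/q)\le C$ and $q$ is bounded above.
\fin

\subsection*{Proof of Theorem \ref{thr}.}

We have $|f_h|\le B':=1\vee B\|K\|_1$. For $u\ge\gamma$ and $|v|\le B'$, write
\[
\phi(v)-\phi(u)=(u-v)\log u+v\log(u/|v|).
\]
Here $|\log u|\le\log(1/\gamma)+B'+|u-v|$. The last term is at most $u-|v|$ in
absolute value if $|v|\le u$, and at most $(|v|-u)(1+\log(B'/\gamma))$
otherwise. Hence
$|\phi(u)-\phi(v)|\le C\log(e/\gamma)|u-v|+|u-v|^2$. The set
$\{f_{n,h}\ge\gamma\}$ has measure at most $\|K\|_1/\gamma$. By the
Cauchy--Schwarz inequality,
\[
|H_{n,h,\gamma}-\widehat\E H_{n,h,\gamma}|\le
C\frac{\log(e/\gamma)}{\sqrt\gamma}\|f_{n,h}-f_h\|_2+\|f_{n,h}-f_h\|_2^2 .
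\]
The square root in \eqref{thrbound} is bounded for $h\ge n^{-1/d}$. So it
suffices to show that almost surely, for large $n$,
\begin{equation}\label{L2}
\|f_{n,h}-f_h\|_2\le C\sqrt{(h^{-d}+\log\log n)/n}\qquad(n^{-1/d}\le h\le1).
\end{equation}

For $r>0$, consider the functions $x\mapsto h^{-d}\int g(y)K((y-x)/h)\,dy$ with
$\|g\|_2\le1$ and $r\le h\le2r$. By continuity we may restrict $(g,h)$ to a
countable dense set. These functions are bounded by $\|K\|_2r^{-d/2}$. By Young's
inequality, their variances are at most $B\|K\|_1^2$. The Rademacher average of
this class satisfies
\[
\mathcal R^2\le r^{-d}\Big(N\|K\|_2^2+\E\sup_{r\le h\le2r}|U(h)|\Big),\qquad
U(h):=\sum_{i\ne j\le N}\zeta_i\zeta_jk_{ij}(h),
\]
where $k_{ij}(h):=\int K(u)K(u+(X_i-X_j)/h)\,du$.

By (K.1--2), each $k_{ij}$ is continuous, and both its supremum norm and its
total variation are at most $C$. Let $\tau(h)\le C$ be the average over $i\ne j$
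of the variation of $k_{ij}$ on $[r,h]$. Given the sample, $U(h)-U(h')$ has
second moment at most $CN^2|\tau(h)-\tau(h')|$. For a Rademacher chaos of order
two, the $L_4$ norm is at most three times the $L_2$ norm (Bonami's inequality).
So the fourth moment is at most $CN^4|\tau(h)-\tau(h')|^2$. Chaining with fourth
moments \cite[Theorem 2.2.4]{VW} gives $\E\sup_h|U(h)|\le CN$. Thus
$\mathcal R\le C\sqrt{N/r^d}$.

Apply Fact 3 with $t=C(\sqrt{N\log L}+r^{-d/2}\log L)$. Except with probability
$4L^{-3}$,
\[
\max_{n\le N}\ \sup_{r\le h\le2r}n\|f_{n,h}-f_h\|_2\le
C\sqrt{N(r^{-d}+\log L)}.
\]
Sum these probabilities over the $O(L)$ dyadic $r\in[\frac12N^{-1/d},1]$ and over
$N=2^k$. The Borel--Cantelli lemma yields \eqref{L2}. \fin

\subsection*{Proof of Theorem \ref{cons}.}

(i) We first bound the bias. Put $\rho(\epsilon):=\int f\log(1+\epsilon/f)$. By
dominated convergence, $\rho(\epsilon)\downarrow0$ as $\epsilon\downarrow0$. For
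$\epsilon\ge0$, let $T_{n,h}:=\int f_{n,h}\log(f_{n,h}+\epsilon)$ and
$\epsilon':=\epsilon+\kappa/(nh^d)$. Then
\begin{equation}\label{low}
\begin{split}
\E T_{n,h}&=\int\E\Big[h^{-d}K\Big(\frac{y-X_1}h\Big)
\log(f_{n,h}(y)+\epsilon)\Big]dy\\
&\le\int f_h\log(f_h+\epsilon')\le\int f\log(f+\epsilon')=\rho(\epsilon')-H(f).
\end{split}
\end{equation}
The first inequality is Jensen's inequality given $X_1$. The second is Jensen's
inequality for the convex function $u\log(1+u/\epsilon')$. With $\epsilon=0$ we
get $\E H_{n,h}\ge H(f)-\rho(\kappa/(nh^d))$.

For the other direction, let $q$ be the density proportional to
$x\mapsto\E\omega(x-X)$. It satisfies $cP(Q_1(x))\le q(x)\le C$ and
$|\log q(x+v)-\log q(x)|\le(d+1)\log(1+\|v\|)$. As $\E\ell_1(X)<\infty$, the
integral $\int f_h\log q$ is finite and tends to $\int f\log q$ as $h\to0$. Write
$\KL$ for the Kullback--Leibler divergence. Then
$H(f_h)=-\int f_h\log q-\KL(f_h,q)$, which is finite because $f_h$ is bounded.
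Since $f_h\to f$ in $L_1$ and $\KL$ is lower semicontinuous,
$\limsup_{h\to0}H(f_h)\le H(f)$. By Pinsker's inequality,
\begin{equation}\label{up}
H(f_h)-\E H_{n,h}=\E\KL(f_{n,h},f_h)\ge\tfrac12\big(\E\|f_{n,h}-f_h\|_1\big)^2.
\end{equation}

\noindent\emph{Sufficiency.} Let $h_n''\to0$ and $n(h_n')^d\to\infty$. The bounds
above and Theorem \ref{main}(i) show that $H_{n,h}\to H(f)$ a.s., uniformly on
$[h_n',h_n'']$. To include the threshold, fix $\epsilon\in(0,1)$. For
$0<u<\epsilon^2$ we have $0\le\phi(u)\le2u\log(1+\epsilon/u)$. So for
$\gamma\le\epsilon^2$,
\[
0\le H_{n,h}-H_{n,h,\gamma}\le2(H_{n,h}+T_{n,h}).
\]
For $n^{-1/d}\le h\le1$ we have $f_{n,h}\le\kappa n$, and $u\log(u+\epsilon)$ has
Lipschitz constant $O(\log n)$ on $[0,\kappa n]$. So changing one observation
changes $T_{n,h}$ by $O(\log n/n)$. By \eqref{mod}, multiplying $h$ by a factor
in $[1,1+1/n]$ changes it by $O(n^{-\alpha}\log n)$. Fact 1, applied on a
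geometric grid of $O(n\log n)$ points, gives $T_{n,h}-\E T_{n,h}\to0$ a.s.,
uniformly in these $h$. By \eqref{low},
\[
\limsup_{n\to\infty}\ \sup_{h_n'\le h\le h_n''}\ \sup_{\gamma\le\gamma_n}
(H_{n,h}-H_{n,h,\gamma})\le2\rho(2\epsilon)\quad\text{a.s.}
\]
Now let $\epsilon\downarrow0$.

\medskip\noindent\emph{Necessity.} By Theorem \ref{main}(i), the stated
convergence implies $\E H_{n,h_n'}\to H(f)$ and $\E H_{n,h_n''}\to H(f)$. Since
$H_{n,h}\ge\log(h^d/\kappa)$, the sequence $h_n''$ is bounded. Suppose that it
tends to some $h>0$ along a subsequence. By the first inequality in \eqref{low},
$H(f)\ge-\int f_h\log(f_h+\epsilon)$ for every $\epsilon>0$. Hence
$H(f)\ge H(f_h)$. This is impossible, because distinct translates of a density
are distinct, and so
\[
H(f_h)-H(f)=\int K(u)\KL\big(f(\cdot-hu),f_h\big)\,du>0 .
\]
Thus $h_n''\to0$. Now \eqref{up} gives $\E\|f_{n,h_n'}-f\|_1\to0$. By Devroye's
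theorem \cite{De}, $L_1$ convergence in probability of a kernel estimator with a
density as kernel, for even one $f$, forces $n(h_n')^d\to\infty$.

\medskip
(ii) Take $N=n$ in the proof of Theorem \ref{lin}. Lemma \ref{det}(a) for
$\delta^*$, \eqref{EW} and H\"older's inequality give $\E|Z_{n,h}|\le Cn$. By
\eqref{HS},
\[
|\E H_{n,h}-d\log h-P\ell_{n,h}|\le C\qquad(h>0).
\]
Let $e_n:=P\ell_{n,1}$. Then $e_n\le\log n$ and $e_n\to\infty$. Define $h_n$ by
$h_n^d=\exp(-e_n/2)$, so that $h_n\to0$ and $nh_n^d\ge\sqrt n$. Since
$\ell_{n,h_n}\ge\ell_{n,1}$, we get $\E H_{n,h_n}\ge e_n/2-C\to\infty$. Theorem
\ref{main}(i) completes the proof. \fin

\end{document}
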